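# FEW QUESTIONS REACH EVERY ENTRY: A SHORT PROOF OF THE READ-DEPTH HIERARCHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *read depth* of a transformer counts the layers that query, or select from, the whole context afresh. The main theorem of Anonymous (2027) says that read depth $\rho$ cannot compose $\rho$ functions on long padded prompts, however the model shares keys, values and selections within a generation, while read depth $\rho+1$ can. Its proof simulates the model by a multiparty protocol and then invokes the lower bound of Chen, Peng and Wu (FOCS 2025). We give a short proof that replaces both steps and uses no earlier lower bound. One induction builds a set of prompts that together consult every entry of a table but put far fewer distinct questions to it than it has entries. Two different tables then answer all these questions alike, and the model errs on one of them. The proof covers the same models, the same instances and every $\rho\ge1$, under a slightly weaker bandwidth hypothesis.

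## 1 INTRODUCTION

An attention layer need not search the context itself. It may attend to a sliding window, re-rank a pool of candidates, or copy the selection of an earlier layer. Do such layers help with a chain of lookups? Anonymous (2027, Theorem 3.2) shows that they do not: composing $\rho$ functions takes $\rho+1$ fresh reads.

That proof has two parts. The first simulates the model by $\rho+2$ communicating players, keeping track of who owns each cache entry and who can compute each state in the padding. The second, quoted from Chen et al. (2025), is a lower bound for such protocols. It maintains an *indistinguishable decomposition*, which consists of a large set of prefixes, a product set of suffixes with a large cover, and fixed transcripts between them. Each step extracts a rectangle from the set of prefixes and thins it to fix further transcripts.

We instead fix the prefix and bound one number: how many distinct questions it must be asked so that every entry of its last table is consulted.

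**Contributions.** We prove all three parts of the theorem (Theorem 3.1 below) from the definitions.

1. **Every position simulates its own window cone** (Lemma 3.2). This removes windows, compression, pools and reuse in one step. The bandwidth factor is $1+G$ in place of $1+2G$, where $G$ is the padding.
2. **Few questions reach every entry** (Lemma 3.4). The statement holds for every fixed prefix, so there is no set of prefixes to keep large and no rectangle to extract. It restores full coverage at each step, so there is no cover size to track. The step is a pigeonhole argument and a union bound, and the base case has a single question.

**Related work.** The task and its parameters are due to Chen et al. (2025). We keep two ideas from their induction: a few tables can spread a small set of pointers over many values, and tables that look alike to later positions share the next round of questions. The invariant of Lemma 3.4 and its proof take the place of their decomposition. Ye et al. (2026) adapt the decomposition to hybrid models, and Arunachalam et al. (2026) import the resulting bound. We know of no earlier proof that avoids it. Our final pigeonhole step is that of the one-layer bound of Peng et al. (2024), and sharing one message among many inputs is familiar from pointer jumping (Viola & Wigderson, 2009). Window cones, mergeable summaries and the retrieval head come from Anonymous (2027), who builds on Chen et al. (2025) for the last two. The one-generation bounds of Anonymous (2027, Theorems 3.3 and 4.1) and of Xie et al. (2026) are separate two-party arguments, which we do not revisit.

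## 2 Typed KV-sharing transformers

We use the model of Anonymous (2027) with all its optional features: compressed entries, block-max pools, joint heads and raw-token windows.

**Definition 2.1 (Model and read depth).** On a prompt $x_1,\dots,x_n$, position $u$ has states $h_u^{(0)},\dots,h_u^{(L)}$ of width $D$. The first is a function of $(x_u,u)$, and the output is a function of $h_n^{(L)}$. All maps are arbitrary and may depend on positions.

Layer $\ell$ computes $h_u^{(\ell)}$ from $h_u^{(\ell-1)}$, the raw tokens in the window $(u-w,u]$, and its attention outputs. Its queries are functions of $h_u^{(\ell-1)}$. Local attention ranges over the states $h^{(\ell-1)}$ in the window.

Global attention, if present, has $H\ge1$ heads of dimension $d$ and a *KV source* $\sigma(\ell)<\ell$. It ranges over *entries*, which are aligned blocks of $c$ positions inside $[1,u]$. The key, value and indexer key of an entry are functions of its *source states*, the states $h^{(\sigma(\ell))}$ of its positions. A global layer is either *dense*, attending to all entries, or of one of three sparse types:

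- (a) It selects the top $k\ge1$ entries by an indexer score. It may also form a *pool* from the top $K_{\rm blk}$ aligned blocks of $c'$ entries, each block ranked by the maximum of a second score over its entries.
- (b) It selects the top $k$ entries within an earlier pool.
- (c) It copies an earlier selection.

An indexer score is a function of an indexer query and an indexer key. In (b) and (c), the earlier pool or selection was made at the same position, with the same KV source and the same entries. A head may put local and global items in one softmax, and may add a constant to its denominator.

Dense and type-(a) layers are *fresh-read layers*, and their number is the *read depth* $\rho$. The number of distinct KV sources is the *broadcast depth*. We write $w$ for the largest window and $c_{\max}\ge1$ for the largest number of positions in an entry or pool block.

**Definition 2.2 (Arithmetic).** Stored numbers, scores and attention weights $e^{\rm score}$ are rounded to the nearest number $a/2^f$ with integers $|a|<2^p$ and $0\le f\le p$. Such a number has a $2p$-bit code. A head sums its numerator and denominator exactly and rounds their quotient, returning $0$ if the denominator vanishes. Ties in a ranking go to the later position.

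**Definition 2.3 (Summaries and bandwidth).** Fix a fresh-read layer, a position, and a set of entries and pool blocks visible from that position. In a dense layer, the *summary* of the read over this set is the partial numerator and denominator of each head. In a type-(a) layer, it is the list of the top $k$ entries, and of the top $K_{\rm blk}$ pool blocks if there is a pool, with positions, scores and source states.

Put $b=\lceil\log_2n\rceil$. A coordinate of a partial sum is a multiple of $2^{-2p}$ of magnitude below $n2^{2p}$. So the two kinds of summary have codes of

$$H(d+1)(4p+b+4)\qquad\text{and}\qquad k(b+2p+2cDp)+K_{\rm blk}(b+2p+2c'cDp)$$

bits, where $K_{\rm blk}=0$ if there is no pool. The *per-read bandwidth* $B_{\rm read}\ge b$ is the largest of these lengths over the fresh-read layers.

Summaries over disjoint sets merge associatively: add the sums, or keep the best items of the two lists.

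**Task.** For integers $\rho,B\ge1$ and $0\le j<\rho$, put

$$K=(B\rho)^8\,8^{2\rho^2},\qquad t_j=K^{8^{\rho-j-1}},\qquad N_0=K\,t_0\cdots t_{\rho-1},\qquad N_j=t_j^4N_{j-1}\quad(j\ge1).\tag{2.1}$$

These are the parameters of Chen et al. (2025), with $m=N_0$ and $n_j=t_j^4$. All $t_j$ and $N_j$ are powers of $K$, and

$$t_{j-1}=t_j^8,\qquad N_0\ge t_j\ge K\ge12\rho^2B.\tag{2.2}$$

An input of $\rho$-FuncComp consists of a start $z_0\in[N_0]$, tables $z_j:[N_{j-1}]\to[N_{j-1}]$ for $1\le j\le\rho$, and a tuple $\omega=(\omega_1,\dots,\omega_{\rho-1})$ with $\omega_j\in[t_j^4]$. Identify $[t_j^4]\times[N_{j-1}]$ with $[N_j]$ by a fixed bijection. The answer is $i_\rho$, where

$$i_0=z_0,\qquad i_1=z_1(i_0),\qquad i_{j+1}=z_{j+1}(\omega_j,i_j).$$

We say that the input *reaches* the argument at which this chain evaluates a table.

A prompt of the padded instance $I_B$ lists $z_\rho,\dots,z_1$ with one token per table entry, then the token $z_0$, then the token $\omega$. Each of $z_\rho,\dots,z_0$ is followed by $G$ blanks. The length is $n=n_B$, and each position holds one of at most $n$ possible tokens. We write $z_{>j}$ and $\omega_{>j}$ for the components with index above $j$.

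## 3 Composing $\rho$ functions takes $\rho+1$ fresh reads

**Theorem 3.1** (Anonymous, 2027, Theorem 3.2, with $1+G$ for $1+2G$)**.** *Let $M$ be a model of read depth $\rho\ge1$, with any number of other layers and of KV sources. Let $G=L(w-1)+c_{\max}-1$.*

*(a) If $(1+G)B_{\rm read}\le B$ at length $n_B$, then $M$ errs on some input of $I_B$.*

*(b) We have $n_B\le C_\rho B^{e_\rho}+(\rho+1)G$, where $C_\rho$ and $e_\rho$ depend only on $\rho$. If the weights and the precision $p\le c_p\log_2n_B$ vary with $B$, while $c_p$ and all other numerical parameters stay fixed, then $M$ errs on $I_B$ for all $B$ beyond a threshold that depends only on the fixed parameters.*

*(c) For every $B$, every padding and every integer $p\ge3\log_2n_B$, a model of broadcast depth $1$ and read depth $\rho+1$, with $H=1$, $d=3$, $D=4$ and no local attention, is correct on all of $I_B$. In particular, precision at most $4\log_2n_B$ suffices.*

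Parts (b) and (c) are routine and are proved in Section C. For the rest of this section, and in Sections A and B, assume the hypothesis of (a). It implies $(G+1)\lceil\log_2n\rceil\le B$.

### 3.1 The model is $\rho$ rounds of summation

**Lemma 3.2 (Views).** *For each $0\le e<\rho$ there are a map $\varphi_e$ and an associative operation $\oplus$, both independent of the prompt, such that the* views

$$Y_u^0=(u,x_{u-G},\dots,x_u),\qquad Y_u^{e+1}=\Big(Y_u^e,\ \bigoplus_{v\le u}\varphi_e(Y_u^e,Y_v^e)\Big)\tag{3.1}$$

*have two properties. The view $Y_n^\rho$ determines the output of $M$. For fixed $e$ and $a\le u$, the part of the sum over $v\le a$ has a $B$-bit code. (Tokens before position $1$ are omitted.)*

*Proof idea.* Position $u$ records the fresh reads of the at most $G+1$ positions in its window cone, and recomputes everything else from them. Section A gives the proof. □

### 3.2 Few questions reach every entry

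For $0\le j<\rho$, cut the prompt just before $z_j$, and let $a_j$ be the last position before the cut. The prefix holds $z_{>j}$ and ends in $G$ blanks. Its *reply* to a view $Y$ of round $e<\rho$ is

$$\bigoplus_{v\le a_j}\varphi_e(Y,Y_v^e).$$

By (3.1), a view at $v$ depends only on $x_1,\dots,x_v$. So the reply depends only on $Y$ and $z_{>j}$.

The *$j$-questions* of a prompt are

- the views $Y_n^0,\dots,Y_n^j$ of the last position, and
- if $j\ge1$, also all views $Y_u^e$ with $a_j<u<n$ and $e<\rho$.

The $j$-questions of a set of prompts are those of its members, with equal views counted once.

**Lemma 3.3 (Tables of one colour are interchangeable).** *Fix $0\le j<\rho$ and $z_{>j+1}$. For every table $z$, let $F_z$ be a set of prompts with this $z_{>j+1}$ and with $z_{j+1}=z$, having at most $q$ distinct $j$-questions. Define the* colour *of $z$ to be the set of pairs $(Y,\text{reply to }Y)$ over these questions.*

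*(i) There are at most $2^{4\rho Bq}$ colours.*

*(ii) If $z$ and $z'$ have the same colour, then replacing $z$ by $z'$ in a prompt of $F_z$ changes neither its $j$-questions nor $Y_n^{j+1}$.*

*Proof.* (i) A pair consists of a position (at most $B$ bits), at most $G+1$ tokens (at most $B$ bits together), and at most $\rho$ sums ($B$ bits each). Its code has at most $3\rho B$ bits, so there are fewer than $2^{4\rho B}$ pairs. A colour is a set of at most $q$ of them.

(ii) Since the colours agree, the two prefixes reply alike to every $j$-question of the original prompt. Because of the blanks, the replacement leaves $Y_u^0$ unchanged for all $u>a_j$. By (3.1), $Y_u^{e+1}$ is determined by the reply to $Y_u^e$ and the views $Y_v^e$ with $a_j<v\le u$.

For $j=0$, apply this once, at $u=n$ and $e=0$. For $j\ge1$, induction on $e$ shows that all views at positions $a_j<u<n$ are unchanged, and so are $Y_n^0,\dots,Y_n^{j+1}$. □

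**Lemma 3.4 (Few questions reach every entry).** *Let $0\le j<\rho$, and fix any $z_{>j}$ and $\omega_{>j}$. There is a set of prompts with these values that reaches all $N_j$ arguments of $z_{j+1}$ and has at most $3\rho N_j/t_j$ distinct $j$-questions.*

*Proof idea.* Colour the candidates for $z_j$ using the sets from the previous level. A few tables of one colour map a $1/t_j$ fraction of the arguments onto almost all values. The last position asks the same questions whichever of these tables is used, so it pays only for that fraction. The identity table supplies the missing values. Section B gives the proof. □

*Proof of Theorem 3.1(a).* Let $N=N_{\rho-1}$. For every table $z_\rho=z$, let $F_z$ be the set from Lemma 3.4 with $j=\rho-1$. By Lemma 3.3(i) and (2.2), the $N^N$ tables have at most $2^{12\rho^2BN/K}\le2^N$ colours. So two tables $z\ne z'$ have the same colour.

Some prompt in $F_z$ reaches an argument where they differ. Replacing $z$ by $z'$ in this prompt changes the answer. By Lemma 3.3(ii) it leaves $Y_n^\rho$ unchanged, and hence also the output. So $M$ errs on one of the two prompts. □

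## 4 DISCUSSION

The architecture enters the lower bound only through (3.1). The argument therefore applies to any causal model whose positions, in each of $\rho$ rounds, receive a short associative summary of the positions before them. Like the original theorem, it concerns worst-case error in one forward pass with exact partial sums, and it leaves the instance lengths unchanged.

**Takeaway.** Lemma 3.4 rests on two savings.

- The last position sees $\omega_j$, but after $j$ reads it cannot tell apart tables $z_j$ of one colour. Its questions are shared among those tables.
- The positions that hold $z_j$ can tell these tables apart, but they never see $\omega_j$. Their questions are shared among all values of $\omega_j$.

## REPRODUCIBILITY STATEMENT

Section 2 contains the model and the task. Section 3 and Sections A to C contain the complete proof, which relies on no cited result and no computation.

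## REFERENCES

Anonymous. Read depth and broadcast depth: What sharing keys and values across layers costs a transformer. Under review at ICLR, 2027.

Srinivasan Arunachalam, Arkopal Dutt, Hari Krovi, and Rik Sengupta. Separating quantum circuits from classical LLMs. arXiv:2608.03962, 2026.

Lijie Chen, Binghui Peng, and Hongxun Wu. Theoretical limitations of multi-layer Transformer. In *FOCS*, pp. 2631–2653, 2025. arXiv:2412.02975.

Binghui Peng, Srini Narayanan, and Christos Papadimitriou. On limitations of the Transformer architecture. In *COLM*, 2024. arXiv:2402.08164.

Emanuele Viola and Avi Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009. Conference version in *FOCS*, 2007.

Qizhuo Xie, Fang Niu, Jiaxuan He, Hui Qiu, Qi Zheng, Xiangyu Wu, Bin Chong, and Tieke He. Expressivity gains and frozen-KV bottlenecks in looped Transformers. arXiv:2612.12433, 2026.

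Xiaowei Ye, Xiaoyu He, Chao Liao, Chen Wu, and Pinyan Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.

## A Proof of Lemma 3.2

Let $\ell_1<\dots<\ell_\rho$ be the fresh-read layers, and put $\ell_{\rho+1}=L+1$. The *cone* of $u$ consists of the pairs $(u',\ell)$ of a position and a layer with

$$u-G+\ell(w-1)\le u'\le u.$$

By the choice of $G$, it contains the positions in $(u-c_{\max},u]$ at every layer. Let $Y_u^e$ consist of $Y_u^0$ and the summaries of the whole reads made at pairs of the cone in layers $\ell_1,\dots,\ell_e$.

*Step 1: $Y_u^e$ determines all states and selections in the cone below layer $\ell_{e+1}$.* We use induction on the layer. The tokens in $Y_u^0$ give layer $0$. At a pair $(u',\ell)$ of the cone with $\ell\ge1$, the window of $u'$ lies in the cone at layer $\ell-1$. So the queries, local items and raw tokens are known.

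If layer $\ell$ is a fresh read, its summary is in the view. If it has type (b) or (c), it examines only entries that an earlier type-(a) layer with the same KV source selected or pooled at $u'$. That earlier pair is in the cone, and its summary holds the source states of those entries. In every case $h_{u'}^{(\ell)}$ is determined. In particular, $Y_n^\rho$ determines $h_n^{(L)}$.

*Step 2: the recursion.* By Step 1, $Y_u^e$ determines the queries of layer $\ell_{e+1}$ in the cone of $u$. Likewise $Y_v^e$ determines the source states of any entry or pool block of that layer that ends at $v$.

Let $\varphi_e(Y_u^e,Y_v^e)$ list, for each $(u',\ell_{e+1})$ in the cone of $u$, the summary of its read over the items that end at $v$. This set of items is taken to be empty if $v>u'$. Let $\oplus$ merge summaries componentwise. Every item ends at exactly one position, so (3.1) holds. A partial sum consists of at most $G+1$ summaries, and therefore has at most $(G+1)B_{\rm read}\le B$ bits. □

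## B Proof of Lemma 3.4

We use induction on $j$. For $j=0$, let $z_0$ range over $[N_0]$. These prompts reach every argument of $z_1$. Their only $0$-question is $Y_n^0$, which holds $n$, blanks and the fixed $\omega$, and $1\le3\rho N_0/t_0$.

Now let $j\ge1$, and write $t=t_j$ and $N=N_{j-1}$. We must reach all pairs $(\omega_j,i_j)\in[t^4]\times[N]$ with at most $3\rho t^3N$ questions.

*Step 1: colour the tables.* For each table $z_j=z$, apply the induction hypothesis to each of the $t^4$ values of $\omega_j$, and let $F_z$ be the union of the resulting sets. For every $\omega_j$ and every $\alpha\in[N]$, fix a prompt $X_z(\omega_j,\alpha)\in F_z$ that has this $\omega_j$ and reaches the argument $\alpha$ of $z$.

The set $F_z$ has at most $t^4\cdot3\rho N/t^8=3\rho N/t^4$ distinct $(j-1)$-questions. We apply Lemma 3.3 at level $j-1$. By (2.2), the number of colours is at most

$$2^{12\rho^2BN/t^4}\le2^{N/t^3}.$$

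*Step 2: a few tables of one colour cover almost all values.* Let $A=[N/t]$, and draw $2t^2$ tables independently and uniformly. They all have the most common colour with probability at least

$$\big(2^{-N/t^3}\big)^{2t^2}\ge2^{-N}.$$

Their $2tN$ values on $A$ are independent and uniform in $[N]$. By a union bound over subsets of $[N]$, they miss $N/t$ or more elements with probability at most

$$2^N(1-1/t)^{2tN}\le2^Ne^{-2N}<2^{-N}.$$

Hence there is a set $Z$ of at most $2t^2$ tables of one colour whose values on $A$ miss fewer than $N/t$ elements of $[N]$. Fix some $z^*\in Z$.

*Step 3: choose the prompts.* For each $(\omega_j,y)\in[t^4]\times[N]$ we choose one prompt.

- If $y=z(\alpha)$ for some $z\in Z$ and $\alpha\in A$, take $X_{z^*}(\omega_j,\alpha)$ and replace $z^*$ by $z$.
- Otherwise take $X_{\rm id}(\omega_j,y)$, where ${\rm id}$ is the identity table.

The argument reached in $z_j$ does not depend on $z_j$, so $i_j=y$ in both cases. The chosen prompts therefore reach every argument of $z_{j+1}$.

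*Step 4: count their $j$-questions.* There are three groups of positions.

- *The last position.* By Lemma 3.3(ii), replacing $z^*$ by $z$ leaves $Y_n^j$ unchanged. So each case of Step 3 produces at most $t^4\cdot N/t$ values of $Y_n^j$. Since $Y_n^j$ determines the $j+1\le\rho$ views $Y_n^0,\dots,Y_n^j$, this position contributes at most $2\rho t^3N$ questions.
- *The table $z_j$ and its blanks.* These are $N+G\le BN$ positions, and their views depend only on $z_j\in Z\cup\{{\rm id}\}$, which has at most $3t^2$ values. They contribute at most $3t^2\rho BN$ questions.
- *The positions in between.* If $j=1$, these are $z_0$ and its blanks. There are $G+1\le B$ of them, and their views depend only on $z_1$ and on $z_0\in[N]$, so they also contribute at most $3t^2\rho BN$. If $j\ge2$, their questions are $(j-1)$-questions of $F_{z^*}$ or $F_{\rm id}$, by Lemma 3.3(ii). These number at most $6\rho N/t^4\le3t^2\rho BN$.

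Since $t\ge6B$, the total is at most

$$2\rho t^3N+6t^2\rho BN\le3\rho t^3N=3\rho N_j/t_j.\qquad\square$$

## C Proof of Theorem 3.1(b) and (c)

**Part (b).** By (2.1), every table has at most $N_{\rho-1}\le K^{8^\rho}$ entries. Hence

$$n_B\le(\rho+2)K^{8^\rho}+(\rho+1)G,$$

which has the stated form with $e_\rho=8^{\rho+1}$. When the other parameters are fixed, Definition 2.3 gives

$$(1+G)B_{\rm read}=O(p+\log n_B)=O(\log B).$$

This is at most $B$ for all large $B$, and part (a) applies.

**Part (c).** We use the retrieval head of Anonymous (2027, Lemma F.1), scaled so that it is exact. Since $n\ge K^2\ge2^{12}$, we have $p\ge36$. Then $p+1<2^{p/3}$ and $n^2\le2^{2p/3}$, so $(p+1)n^2<2^p$.

Encode each token as an integer in $[0,n]$. Take $\rho+1$ dense layers with KV source $0$, in which position $v$ has key $(v,v^2,1)$ and its token as value. To fetch the token at position $\pi$, the last position uses the query

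$$(p+1)(2\pi,-1,-\pi^2).$$

Position $v$ then has score $-(p+1)(v-\pi)^2$. All these numbers are integers of magnitude below $2^p$, so none is changed by rounding.

The weight at $\pi$ is $1$. Every other weight is at most $e^{-(p+1)}<2^{-p-1}$ and rounds to $0$. The head therefore returns the token at $\pi$ exactly.

The last position fetches $i_0=z_0$ in layer $1$. In layer $j+1$ it fetches $i_j$, whose location is a function of $\omega$ and $i_{j-1}$. After layer $\rho+1$ it outputs $i_\rho$. All other positions use zero queries. Four coordinates hold the position, the token, the current pointer and the head output. □
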